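\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Elections with a Variable Number of Winners:\\
A Dichotomy for Regular Net-Approval Rules\\ and a Tight Bound for the Majority Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under a generalized net-approval rule, a voter who approves $a$ members of a committee and disapproves $b$ of them gives it $f(a)-g(b)$ points, and committees of all sizes compete. Faliszewski, Slinko, and Talmon exhibited one $\np$-hard rule of this form. We classify, as polynomial-time computable or $\np$-hard, every rule whose two functions are \emph{regular}, that is, polynomially bounded, efficiently computable, and eventually either affine or strictly convex. Without the last requirement no such dichotomy holds, unless $\p=\np$. We also show that, unless $\p=\np$, the best polynomial-time approximation ratio for the majority threshold rule is exactly $3/4$.
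\end{abstract}

\section{Introduction}

In an approval election with a variable number of winners, the ballots determine both who is elected and how many seats there are. Kilgour~\cite{kil} discussed a range of rules for such elections, and Faliszewski, Slinko, and Talmon~\cite{fst} analyzed their complexity. Later work addressed proportionality~\cite{fkp} and shortlisting~\cite{lm}. We return to winner determination, chiefly for the generalized net-approval rules of~\cite{fst}. Such a rule, called $(f,g)$-NAV, is specified by a reward $f$ for approved committee members and a penalty $g$ for disapproved ones.

\subsection{Which Rewards and Penalties Can One Use?}

Different tasks call for different shapes of $f$ and $g$.

\smallskip\noindent\textbf{Independent Decisions.}\quad
If $f$ and $g$ are linear, then each candidate is elected or rejected according to a quota. The choice $f(x)=g(x)=x$ gives the net-approval rule of Brams and Kilgour~\cite{bk}.

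\smallskip\noindent\textbf{Representation.}\quad
A voter who only needs a few spokespersons on an advisory board has a bounded reward. A voter who barely notices further opponents once there are several has a bounded penalty.

\smallskip\noindent\textbf{Teams.}\quad
If approved members reinforce each other, then the reward is convex. If a few unwanted members are tolerated, then the penalty starts to grow only after some point.

\smallskip
Faliszewski et al.~\cite{fst} observed that the linear rules are easy, as are two rules in which $f$ or $g$ vanishes. They proved $\np$-hardness for the pair $f(x)=4\min(x,1)$, $g(x)=\min(x,2)$ \cite[Theorem~5]{fst}, and proposed the whole class for further study. We know of no later classification. For a fixed committee size, broad hardness results are available~\cite{sfl,fsst}, but their reductions rely on the size being prescribed. The dichotomy for valued constraint satisfaction~\cite{tz} does not apply directly either, since here the term of each voter depends on all the candidates.

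\subsection{Our Contribution}

We call a function regular if it is polynomially bounded, efficiently computable, and eventually either affine or strictly convex. This includes every reward or penalty that agrees with a polynomial from some point on, however it behaves before that point. In particular, it includes all the examples in~\cite{fst}.
\begin{enumerate}
\item For all regular $f$ and $g$ we determine whether $(f,g)$-NAV is polynomial-time computable or $\np$-hard (Theorem~\ref{thm:main}). There are five tractable families. The least obvious one has a convex superlinear reward and an arbitrary eventually linear penalty. Its score need not be supermodular, but it can be maximized by solving polynomially many supermodular problems.
\item Some regularity assumption is needed. If $\p\neq\np$, then there are polynomially bounded, efficiently computable $f$ and $g$ for which the problem is neither in $\p$ nor $\np$-complete (Proposition~\ref{prop:ladner}).
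\item We strengthen the other hardness theorem of Faliszewski et al.~\cite[Theorem~8]{fst}, which concerns the majority threshold rule, to an optimal inapproximability bound. A committee with at most two members always achieves $3/4$ of the optimal score, and achieving any larger constant fraction is $\np$-hard (Theorem~\ref{thm:maj}).
\end{enumerate}

\section{Preliminaries}

An election $E=(C,V)$ has a set $C$ of $m$ candidates and a collection $V$ of voters, both listed explicitly. We identify a voter $v$ with the set of candidates that $v$ approves. A committee is a subset of $C$. Elections over the same candidates are \emph{merged} by concatenating their collections of voters. Reductions are polynomial-time many-one reductions. Our source problems are \textsc{Independent Set} in cubic graphs and \textsc{Exact Cover}, both $\np$-complete~\cite{gj}.

For $\varphi\colon\naturals\to\naturals$, let $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$ and $\Delta^2\varphi=\Delta(\Delta\varphi)$. The function is \emph{convex} if $\Delta^2\varphi\geq0$ everywhere and \emph{concave} if $\Delta^2\varphi\leq0$ everywhere.

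\begin{definition}
A function $\varphi\colon\naturals\to\naturals$ is \emph{admissible} if it is nondecreasing, $\varphi(0)=0$, it is bounded by a polynomial, and $\varphi(x)$ is computable in time polynomial in $x$. It is \emph{regular} if, in addition, $\Delta^2\varphi(x)$ has the same sign (negative, zero, or positive) for all large enough $x$.
\end{definition}

This sign cannot be negative, because $\Delta\varphi$ takes nonnegative integer values. So a regular function is of exactly one of three kinds:
\begin{itemize}
\item \emph{bounded}, if $\Delta\varphi$ is eventually zero;
\item \emph{eventually linear}, if $\Delta\varphi$ is eventually a positive constant;
\item \emph{superlinear}, if eventually $\Delta^2\varphi\geq1$. In this case $\Delta\varphi(x)\geq x-O(1)$.
\end{itemize}

A set function $h$ is \emph{supermodular} if $h(A\cup B)+h(A\cap B)\geq h(A)+h(B)$ for all $A,B$. Equivalently, all its \emph{second differences}
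\[
h(Z\cup\{c,c'\})-h(Z\cup\{c\})-h(Z\cup\{c'\})+h(Z),\qquad c\neq c',\quad c,c'\notin Z,
\]
are nonnegative. A supermodular function given by a value oracle can be maximized in polynomial time~\cite{gls,sch}. If $h\colon 2^C\to\mathbb{Z}$ is supermodular and $L\subseteq U\subseteq C$, then by maximizing $(m+1)h(Z)+|Z|$ we can also find a largest maximizer of $h$ among the sets $Z$ with $L\subseteq Z\subseteq U$.

\section{Generalized Net-Approval Voting}

\begin{description}
\item[$(f,g)$-NAV.] Voter $v$ gives $f(|S\cap v|)-g(|S\setminus v|)$ points to committee $S$. The score $\score_E(S)$ is the total number of points that $S$ receives, and all committees of maximum score win. As in~\cite{fst}, the empty committee is allowed.
\end{description}

The functions $f$ and $g$ are fixed, and constants may depend on them. In the problem $(f,g)$-\textsc{Score} we are given an election and an integer $T$, and we ask if some committee has score at least $T$. For admissible functions this problem is in $\np$. If $f$ is bounded and $g$ is not identically zero, we write
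\[
f^*=\max_x f(x),\qquad s=\min\{x: f(x)=f^*\},\qquad z=\max\{x: g(x)=0\}.
\]

\begin{theorem}\label{thm:main}
Let $f$ and $g$ be regular. A winning $(f,g)$-NAV committee can be computed in polynomial time in each of the following cases:
\begin{enumerate}
\item[(a)] $g$ is identically zero, or $f$ is bounded and $f^*+g(s+z)\leq\sup_x g(x)$;
\item[(b)] $f$ is unbounded and $g$ is bounded;
\item[(c)] $f$ is convex and $g$ is concave;
\item[(d)] $\Delta^2f$ and $\Delta^2g$ are the same constant function;
\item[(e)] $f$ is convex and superlinear, and $g$ is eventually linear.
\end{enumerate}
In every other case, $(f,g)$-\textsc{Score} is $\np$-complete.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
\toprule
 & $g$ bounded & $g$ eventually linear & $g$ superlinear\\
\midrule
$f$ bounded & $f^*+g(s+z)\leq\max g$ & always & always\\
$f$ eventually linear & always & $f$ convex, $g$ concave & never\\
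$f$ superlinear & always & $f$ convex & condition (d)\\
\bottomrule
\end{tabular}
\caption{\label{tab:main}When Theorem~\ref{thm:main} gives a polynomial-time algorithm, for regular $f$ and $g$ with $g$ not identically zero. If the condition in a cell fails, then the problem is $\np$-complete.}
\end{table}

Table~\ref{tab:main} arranges the theorem by the kinds of the two functions. For example, with the penalty $\min(x,2)$ and a positive integer $c$, the reward $c\min(x,1)$ is easy for $c=1$ and hard for every $c\geq2$; the case $c=4$ is the theorem of Faliszewski et al. With the penalty $\max(0,x-3)$, the reward $x$ is hard and the reward $x^2$ is easy. With the penalty $x^2$, the reward $x^2$ is easy and the reward $2x^2$ is hard.

\subsection{Polynomial-Time Algorithms}

\begin{proposition}\label{prop:easy}
In cases (a)--(d) of Theorem~\ref{thm:main}, a winning committee can be computed in polynomial time.
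\end{proposition}

\begin{proof}
(a) If $g$ is identically zero, then $C$ wins. Otherwise let $r=s+z$ and fix $t$ with $g(t)\geq f^*+g(r)$. Take a committee $S$ of size $k>r+rt(f^*+g(r))$, and let $S'$ be a uniformly random subset of $S$ of size $r$. Every voter gives $S'$ at least $-g(r)$ points. Consider a voter $v$ and put $b=|S\setminus v|$.
\begin{itemize}
\item If $b\geq t$, then $v$ gives $S$ at most $f^*-g(t)\leq-g(r)$ points.
\item If $b\leq z$, then $v$ gives $S'$ exactly $f^*$ points, which is the largest possible number.
\item If $z<b<t$, then $v$ gives $S$ at most $f^*-1$ points. With probability at least $1-rt/k$ we have $S'\subseteq v$, and then $v$ gives $S'$ exactly $f^*$ points. So in expectation $v$ gives $S'$ at least $f^*-(rt/k)(f^*+g(r))\geq f^*-1$ points.
\end{itemize}
Hence some $S'$ scores at least as much as $S$, and it suffices to try all committees up to a constant size.

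(b) Let $g^*=\max g$, and fix $t$ such that $g(x)=g^*$ and $\Delta f(x)\geq1$ for $x\geq t$. Then $f(y)-f(x)\geq y-x-t$ whenever $y\geq x$. Suppose that $S$ wins and $C$ does not. Some voter $v$ gives more points to $S$ than to $C$. This requires both $|S\setminus v|<t$ and $f(|v|)-f(|S\cap v|)<g^*$, and the latter implies $|v\setminus S|<t+g^*$. So it suffices to try $C$ and all committees that differ from some ballot in at most $2t+g^*$ candidates.

(c) The score is supermodular.

(d) For each $k$, the function $a\mapsto f(a)-g(k-a)$ on $\{0,\ldots,k\}$ is nondecreasing, and it is affine because $\Delta^2f(a)-\Delta^2g(k-a-2)=0$. Thus $k$ candidates with the most approvals form a best committee of size $k$. We try all $k$.
\end{proof}

In case (e) the score is a supermodular function plus a bounded term for each voter. We will show that some winning committee is the largest maximizer of the supermodular part over one of polynomially many intervals of sets. Guessing a few elements inside and outside an optimum, and then optimizing over the remaining lattice, is the method that N\"agele, Sudakov, and Zenklusen~\cite{nsz} use for congruency constraints. In our setting it is justified by a different argument, and the upper end of the interval may have to be a slightly modified ballot.

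We first fix notation. Choose integers $t\geq1$, $\beta$, and $\gamma$ such that $\Delta^2f(x)\geq1$ and $g(x)=\beta x+\gamma$ for all $x\geq t$. The function $\rho(x)=\beta x+\gamma-g(x)$ vanishes for $x\geq t$. Put $M=\max\rho-\min\rho$. For an election $E=(C,V)$ we have
\begin{equation}\label{eq:split}
\score_E(Z)=h(Z)+\sum_{v\in V}\rho(|Z\setminus v|),\quad\text{where}\quad
h(Z)=\sum_{v\in V}\big(f(|Z\cap v|)-\beta|Z\setminus v|-\gamma\big).
\end{equation}
Since $f$ is convex, $h$ is supermodular. We say that $v$ is \emph{close} to $Z$ if $|Z\setminus v|<t$. Only close voters contribute to the $\rho$-terms in~\eqref{eq:split}, and a voter who is close to a set is close to all its subsets.

Fix an inclusion-maximal winning committee $S$, and let $\psi(D)=h(S\triangle D)-h(S)$, where $\triangle$ denotes symmetric difference. The next lemma shows that making several modifications of $S$ together yields a quadratic bonus.

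\begin{lemma}\label{lem:union}
Let $Y$ be either $S$ or $C\setminus S$, and let $\emptyset\neq W\subseteq Y$. For each $w\in W$ let $D_w\subseteq Y$ satisfy $D_w\cap W=\{w\}$ and $\psi(D)\leq\psi(D_w)$ for all $D\subseteq D_w$. Put $X=\bigcup_{w\in W}D_w$, and let $V'$ be a subcollection of $V$ in which each voter approves at least $t$ members of $S\setminus X$. Then, for each $w\in W$,
\[
\psi(X)\geq\psi(D_w)+\sum_{v\in V'}\binom{|W\cap v|}{2}.
\]
\end{lemma}

\begin{proof}
Let $Q(D)=\sum_{v\in V'}\binom{|D\cap W\cap v|}{2}$. Take $D\subseteq X$ and distinct $c,c'\in X\setminus D$. The corresponding second difference of $\psi$ is
\[
\sum_{v\in V:\;c,c'\in v}\Delta^2f(|Z\cap v|),\qquad\text{where } Z=(S\triangle D)\setminus\{c,c'\}\supseteq S\setminus X.
\]
All terms are nonnegative, and those with $v\in V'$ are at least $1$. The second difference of $Q$ is the number of voters $v\in V'$ with $c,c'\in W\cap v$. Therefore $\psi'=\psi-Q$ is supermodular on the subsets of $X$.

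On the subsets of each $D_w$ we have $Q=0$. So for all $A\subseteq X$ and $w\in W$,
\[
\psi'(A\cup D_w)-\psi'(A)\geq\psi'(D_w)-\psi'(A\cap D_w)=\psi(D_w)-\psi(A\cap D_w)\geq0.
\]
Starting from one set $D_w$ and adding the others in turn gives $\psi'(X)\geq\psi(D_w)$, which is the claim.
\end{proof}

We obtain the sets $D_w$ as follows. Let $\calD$ be a family of nonempty sets, and let $W$ be a \emph{minimal transversal} of $\calD$, that is, an inclusion-minimal set that meets all its members. By minimality, for each $w\in W$ some member of $\calD$ meets $W$ exactly in $\{w\}$. An inclusion-minimal member of $\calD$ contained in it still meets $W$, and so it has the same property. We call such a minimal member a \emph{private set} of $w$.

\begin{lemma}\label{lem:lower}
There is a set $L\subseteq S$ with $|L|<3(2t+M)$ such that $h(Z)\leq h(S)$ whenever $L\subseteq Z\subseteq S$.
\end{lemma}

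\begin{proof}
Let $L$ be a minimal transversal of $\calD=\{D\subseteq S:\psi(D)>0\}$. It has the required property, and it remains to bound its size. For $w\in L$ let $D_w$ be a private set. Then $\psi(D_w)>0$, while $\psi\leq0$ on the proper subsets of $D_w$.

Suppose that $L$ contains disjoint sets $W_1,W_2,W_3$, each of size $2t+M$. For $i=1,2$, let $X_i=\bigcup_{w\in W_i}D_w$ and let $V_i$ consist of the voters close to $S\setminus X_i$. The remaining voters are close neither to $S\setminus X_i$ nor to $S$. As $S$ wins, \eqref{eq:split} gives
\begin{equation}\label{eq:loss}
\psi(X_i)\leq M|V_i|\qquad(i=1,2).
\end{equation}
Now let $\{i,j\}=\{1,2\}$. Since $W_j\cup W_3\subseteq S\setminus X_i$, each voter in $V_i$ approves at least $t+M+1$ members of $W_j$ and at least $t+M+1$ members of $W_3\subseteq S\setminus X_j$. Lemma~\ref{lem:union}, applied to $W_j$ and $V_i$, yields
\[
\psi(X_j)>\binom{t+M+1}{2}|V_i|\geq M|V_i|.
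\]
Together with~\eqref{eq:loss}, this gives both $\psi(X_1)>\psi(X_2)$ and $\psi(X_2)>\psi(X_1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
If $|S|\geq2t$, then there is a set $U$ with $S\subseteq U\subseteq C$ such that $h(Z)<h(S)$ whenever $S\subsetneq Z\subseteq U$, and either $U=C$ or $|U\triangle v|\leq t+M$ for some voter $v$.
\end{lemma}

\begin{proof}
Let $\calD$ be the family of nonempty sets $D\subseteq C\setminus S$ with $\psi(D)\geq0$. If $\calD$ is empty, take $U=C$. Otherwise, let $V'$ consist of the voters close to $S$. This collection is nonempty, for otherwise $\score_E=h$ on all supersets of $S$, and any member of $\calD$ would contradict the maximality of $S$.

Let $W\subseteq C\setminus S$ be a minimal transversal of $\calD$. Choose private sets $D_w$, and let $X$ be their union. We have $\psi(D_w)\geq0$, and $\psi\leq0$ on the proper subsets of $D_w$. Each voter in $V'$ approves at least $t$ members of $S=S\setminus X$, and no other voter is close to $S\cup X$. By~\eqref{eq:split} and Lemma~\ref{lem:union},
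\[
0\geq\score_E(S\cup X)-\score_E(S)\geq\psi(X)-M|V'|\geq\sum_{v\in V'}\left(\binom{|W\cap v|}{2}-M\right).
\]
So some $v\in V'$ has $\binom{|W\cap v|}{2}\leq M$, and thus $|W\cap v|\leq M+1$. The set $U=(S\cup v)\setminus W$ contains $S$, contains no member of $\calD$, and satisfies $|U\triangle v|=|S\setminus v|+|W\cap v|\leq t+M$.
\end{proof}

\begin{proposition}\label{prop:e}
In case (e) of Theorem~\ref{thm:main}, a winning committee can be computed in polynomial time.
\end{proposition}

\begin{proof}
We list all committees with fewer than $2t$ members. We then consider all pairs $L\subseteq U\subseteq C$ such that $|L|<3(2t+M)$ and $U$ either equals $C$ or differs from some ballot in at most $t+M$ candidates. For each of these polynomially many pairs, we add to the list a largest maximizer of $h$ among the sets between $L$ and $U$. We output a listed committee with the highest score.

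It suffices to show that $S$ is listed. If $|S|\geq2t$, take $L$ and $U$ from Lemmas~\ref{lem:lower} and~\ref{lem:upper}. For $L\subseteq Z\subseteq U$ we have
\[
h(Z)\leq h(Z\cap S)+h(Z\cup S)-h(S)\leq h(S),
\]
and the last inequality is strict unless $Z\subseteq S$. So $S$ is the unique largest maximizer for this pair.
\end{proof}

\subsection{Hardness Results}

All three reductions start from a cubic graph with vertex set $D$, where $|D|=d$, and an integer $k\leq d$. The question is whether there is an independent set of size $k$. The candidates are the vertices and a set $P$ of padding candidates. For $X\subseteq D$, we write $e(X)$ for the number of edges inside $X$, and $\const$ for any quantity that does not depend on $X$.

Representing an edge by a voter who approves its endpoints and some padding candidates is a standard device for fixed-size committees~\cite{aziz,sfl,svx}. The additional work here is to make the voters themselves restrict the shape of the winning committees. For this we combine elections in order of priority.

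\begin{lemma}\label{lem:priority}
Let $f$ and $g$ be admissible. Given elections $E$ and $E'$ over the same candidates, one can build in polynomial time an election $E\triangleright E'$ whose winning committees are the maximizers of $\score_{E'}$ among the winning committees of $E$. Given also a winning committee $S_0$ of $E$ and an integer $T$, one can compute $T'$ such that score at least $T'$ is attainable in $E\triangleright E'$ if and only if some winning committee of $E$ has score at least $T$ in $E'$.
\end{lemma}

\begin{proof}
If $E'$ has $n'$ voters, then its scores lie between $-n'g(m)$ and $n'f(m)$. Merge $E'$ with $N=1+n'(f(m)+g(m))$ copies of $E$. A loss of one point in $E$ then outweighs any gain in $E'$. Take $T'=N\score_E(S_0)+\max(T,-n'g(m))$.
\end{proof}

We apply $\triangleright$ at most three times in a reduction, associating to the left, so all elections have polynomial size.

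\begin{proposition}\label{prop:bounded}
Let $f$ and $g$ be bounded regular functions, with $g^*=\max g>0$ and $f^*+g(s+z)>g^*$. Then $(f,g)$-\textsc{Score} is $\np$-hard.
\end{proposition}

\begin{proof}
The hypothesis implies $f^*>0$, so $s\geq1$. Let $t>z$ be the least integer with $g(t)=g^*$. The set $P$ consists of $N=(s+t)(g^*+1)+1$ disjoint blocks of size $s$. We use four elections.

In $E_1$, for each set of exactly $z$ candidates there is a voter who disapproves just this set. These voters never incur a penalty, and they all give $f^*$ points to $S$ if and only if $|S|\geq s+z$. So $E_1$ is won exactly by the committees of size at least $s+z$.

In $E_2$, for each block there is a voter who approves just this block. If $|S|\geq s+t$, then every voter incurs penalty $g^*$, so $\score_{E_2}(S)\leq N(f^*-g^*)$, with equality exactly if $P\subseteq S$. If $s+z\leq|S|<s+t$, then all but at most $s+t$ voters approve no member of $S$, and each of them gives at most $-g(s+z)\leq f^*-g^*-1$ points. The other voters give at most $f^*$ points each, so
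\[
\score_{E_2}(S)\leq N(f^*-g^*-1)+(s+t)(g^*+1)<N(f^*-g^*).
\]
Since $|P|\geq s+t$, the winning committees of $E_1\triangleright E_2$ are exactly the sets $P\cup X$ with $X\subseteq D$.

In $E_3$, for each edge there is a voter who approves just its endpoints and $s-1$ members of $P$. This voter gives $P\cup X$ exactly $f^*-g^*$ points if $X$ meets the edge, and fewer otherwise. Thus $E_1\triangleright E_2\triangleright E_3$ is won exactly by the sets $P\cup X$ where $X$ is a vertex cover; one of them is $P\cup D$.

In $E_4$, for each vertex there is a voter who disapproves just this vertex and $t-1$ members of $P$. Then $\score_{E_4}(P\cup X)=\score_{E_4}(P)-|X|\Delta g(t-1)$, where $\Delta g(t-1)>0$. Lemma~\ref{lem:priority}, with $T=\score_{E_4}(P)-(d-k)\Delta g(t-1)$, gives an instance that is positive if and only if there is a vertex cover of size at most $d-k$.
\end{proof}

\begin{proposition}\label{prop:linear}
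Let $f$ and $g$ be regular, with $f$ unbounded and $g$ eventually linear. If $f$ is not convex, or if $f$ is eventually linear and $g$ is not concave, then $(f,g)$-\textsc{Score} is $\np$-hard.
\end{proposition}

\begin{proof}
If $f$ is not convex, fix $a$ with $\Delta^2f(a)<0$. Otherwise fix $a$ with $\Delta^2g(a)>0$. Choose $t>a$ such that for all $x\geq t$ we have $\Delta g(x)=\beta>0$ and $\Delta f(x)\geq1$, and also $\Delta f(x)=\alpha$ if $f$ is eventually linear with slope $\alpha$. Let $B=\max\Delta g$. The set $P$ consists of $N\geq2B+2$ disjoint blocks $P_1,\ldots,P_N$ of size $t$. Put $p=(N-1)t\geq2t$. If $f$ is superlinear, we take $N=O(d)$ so large that $\Delta f(p)>\beta d$.

\smallskip\noindent\emph{Forcing the padding candidates.}
For $A\subseteq D$, let $E(A)$ have the $N$ ballots $(P\setminus P_i)\cup A$. Suppose that a committee misses $j\geq1$ members of $P$, and add them all. If a voter gains $j'$ approved members and ends with $y$ of them, then $y\geq p\geq2t$ and $y\geq j'$, so the reward of this voter rises by at least $\min(j',y-t)\geq j'/2$. Each added candidate is approved by $N-1$ voters and disapproved by one. Hence the score rises by at least $(N-1)j/2-Bj>0$. It follows that in any nonempty merger of elections of the form $E(A)$, every winning committee contains $P$.

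We have
\[
\score_{E(A)}(P\cup X)=\const+N\big(f(p+|X\cap A|)-\beta|X\setminus A|\big).
\]
Let $E_-=E(\emptyset)$ and $\lambda_-=N\beta$. If $f$ is eventually linear, let $E_+=E(D)$ and $\lambda_+=N\alpha$. Otherwise, let $E_+$ be the merger of all $E(\{c\})$ with $c\in D$, and let $\lambda_+=N(\Delta f(p)-\beta(d-1))$. Both $\lambda_+$ and $\lambda_-$ are positive integers of polynomial magnitude, and
\[
\score_{E_+}(P\cup X)=\const+\lambda_+|X|,\qquad \score_{E_-}(P\cup X)=\const-\lambda_-|X|.
\]
Let $E_0$ merge $\lambda_-$ copies of $E_+$ with $\lambda_+$ copies of $E_-$. Its winning committees are exactly the sets $P\cup X$ with $X\subseteq D$.

\smallskip\noindent\emph{Encoding the graph.}
We introduce a voter for each edge. Let $y\in\{0,1,2\}$ be the number of endpoints of this edge in $X$. If $f$ is not convex, the voter approves just the endpoints and $a$ members of $P$, and gives $P\cup X$ the number of points
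\[
f(a+y)-g(|P|-a+|X|-y).
\]
Otherwise the voter disapproves just the endpoints and $a$ members of $P$, and gives
\[
f(|P|-a+|X|-y)-g(a+y).
\]
In both cases, the function evaluated at $|P|-a+|X|-y\geq t$ is affine on $[t,\infty)$. To the other function we apply the identity $\varphi(a+y)=\varphi(a)+y\Delta\varphi(a)+\binom y2\Delta^2\varphi(a)$. Summed over the edges, $y$ gives $3|X|$ and $\binom y2$ gives $e(X)$. So the edge voters together give $\const+\lambda|X|-\delta e(X)$ points, where $\lambda=O(d)$ is an integer and $\delta>0$.

To form $E_1$, take $\lambda_+\lambda_-$ copies of the edge voters. Add $\lambda\lambda_+$ copies of $E_-$ if $\lambda\geq0$, and $|\lambda|\lambda_-$ copies of $E_+$ otherwise. The terms in $|X|$ cancel, so $E_0\triangleright E_1$ is won exactly by the sets $P\cup X$ with $X$ independent; one of them is $P$. We finish by applying Lemma~\ref{lem:priority} to this election, $E_+$, and $T=\score_{E_+}(P)+k\lambda_+$.
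\end{proof}

\begin{proposition}\label{prop:super}
Let $f$ and $g$ be regular, with $f$ unbounded and $g$ superlinear. Unless $\Delta^2f$ and $\Delta^2g$ are the same constant function, $(f,g)$-\textsc{Score} is $\np$-hard.
\end{proposition}

\begin{proof}
Fix $a_0,b_0$ with $\Delta^2f(a_0)\neq\Delta^2g(b_0)$. Instances with bounded $k$ can be solved directly, and $\Delta g$ is eventually strictly increasing. So we may assume that $\Delta g(x)\leq\Delta g(k-1)$ for $x<k$ and $\Delta g(x)>\Delta g(k-1)$ for $x\geq k$. Put $\theta=\Delta g(k-1)+\frac12$. The function $\Phi(x)=\theta x-g(x)$ then satisfies $\Phi(k)\geq\Phi(x)+\frac12$ for all $x\neq k$.

\smallskip\noindent\emph{Choosing the number of padding candidates.}
Take $p_0\geq d+a_0+b_0+2$ such that for all $x\geq p_0-1$ we have $\Delta f(x)=\alpha$ if $f$ is eventually linear with slope $\alpha$, and $\Delta f(x)>2\theta d\,g(d)$ if $f$ is superlinear. A value polynomial in $d$ suffices. Let $J=p_0+k-2$. We claim that there are $a,b\geq0$ with $a+b\in\{J,J+1\}$ and
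\[
\delta:=\Delta^2f(a)-\Delta^2g(b)\neq0.
\]
Otherwise $\Delta^2f(a)=\Delta^2g(J-a)=\Delta^2f(a+1)$ for $0\leq a\leq J$. Then all values of $\Delta^2f$ and $\Delta^2g$ on $\{0,\ldots,J\}$ coincide, contrary to the choice of $a_0$ and $b_0$. We find such $a,b$ by search, and let $P$ have $p=a+b+2-k\in\{p_0,p_0+1\}$ members. Since $k\leq p$, we have $\min(a,b)\leq p$.

\smallskip\noindent\emph{Forcing the committee size.}
If $f$ is eventually linear, then $E_0$ has $2\theta$ voters with ballot $P\cup D$ and $2\alpha$ voters with ballot $P$. In this case $\score_{E_0}(P\cup X)=\const+2\alpha\Phi(|X|)$. If $f$ is superlinear, then $E_0$ has $2\theta$ voters with ballot $P\cup\{c\}$ for each $c\in D$, and $2\Delta f(p)$ voters with ballot $P$. In this case
\[
\score_{E_0}(P\cup X)=\const+2\Delta f(p)\,\Phi(|X|)-2\theta\sum_{c\in D}g(|X\setminus\{c\}|).
\]
The subtracted term depends only on $|X|$ and lies between $0$ and $2\theta d\,g(d)<\Delta f(p)$.

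In both cases every voter approves all of $P$, and $\Delta f(x)>0$ for $x\geq p-1$. Thus adding all the missing members of $P$ to a committee strictly raises its score. So the winning committees of $E_0$ are exactly the sets $P\cup X$ with $X\subseteq D$ and $|X|=k$.

\smallskip\noindent\emph{Encoding the graph.}
For a pair of vertices we define a voter as follows. If $a\leq p$, the voter approves just the pair and $a$ members of $P$. Otherwise the voter disapproves just the pair and $b$ members of $P$. If $|X|=k$ and $X$ contains $y$ vertices of the pair, then this voter gives $P\cup X$, respectively,
\[
f(a+y)-g(b+2-y)\qquad\text{or}\qquad f(a+2-y)-g(b+y)
\]
points. On $\{0,1,2\}$, each expression is an affine function of $y$ plus $\delta\binom y2$.

Let $E_1$ contain the voters for all edges if $\delta<0$, and for all non-edges if $\delta>0$. Both the graph and its complement are regular, so the affine parts sum to a constant. As $X$ contains $\binom k2-e(X)$ non-edges, in both cases $\score_{E_1}(P\cup X)=T-|\delta|e(X)$ whenever $|X|=k$. Here $T$ does not depend on $X$, and we compute it by evaluating any one such committee. Lemma~\ref{lem:priority}, applied to $E_0$, $E_1$, and $T$, completes the reduction.
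\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:easy} and~\ref{prop:e} give the algorithms. Suppose that none of (a)--(e) holds. If $f$ is bounded, then the failure of (a) is exactly the hypothesis of Proposition~\ref{prop:bounded}. If $f$ is unbounded, then so is $g$, because (b) fails. For superlinear $g$ we use Proposition~\ref{prop:super}, because (d) fails. For eventually linear $g$ we use Proposition~\ref{prop:linear}. It applies because a convex $f$ must be eventually linear, as (e) fails, and then $g$ is not concave, as (c) fails.
\end{proof}

\subsection{Rules That Are Not Regular}

Combining Theorem~\ref{thm:main} with the delayed diagonalization of Ladner~\cite{lad} shows that the dichotomy cannot cover all admissible functions.

\begin{proposition}\label{prop:ladner}
Let $g(x)=x^2$. If $\p\neq\np$, then there is an admissible $f$ for which $(f,g)$-\textsc{Score} is neither in $\p$ nor $\np$-complete.
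\end{proposition}

\begin{proof}
Enumerate the clocked polynomial-time decision procedures $A_0,A_1,\ldots$ and the clocked polynomial-time maps $R_0,R_1,\ldots$. Requirement $2i$ is that $A_i$ does not decide $(f,g)$-\textsc{Score}. Requirement $2i+1$ is that $R_i$ does not reduce \textsc{Sat} to $(f,g)$-\textsc{Score}. A witness for a requirement is a string on which the machine in question errs. Whether a string is a witness can be checked by brute force, using finitely many values of $f$.

We define $f$ together with stage numbers $j_0,j_1,\ldots$, starting from $f(0)=j_0=0$. Let $\Delta f(x)=1$ if $j_x$ is even, and $\Delta f(x)=0$ otherwise. To obtain $j_{x+1}$, spend $x$ steps checking strings in length-lexicographic order for a witness for requirement $j_x$, and stop early if a value of $f$ at an argument above $x$ is needed. Put $j_{x+1}=j_x+1$ if a witness is found, and $j_{x+1}=j_x$ otherwise. The function $f$ is admissible.

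Suppose that the stage numbers stabilize at $j$. Then requirement $j$ has no witness, since a witness would be found for large $x$. If $j$ is even, then $f$ is eventually linear, so the problem is $\np$-complete by Theorem~\ref{thm:main}, yet it is decided in polynomial time. If $j$ is odd, then $f$ is bounded, so the problem is in $\p$ by Theorem~\ref{thm:main}, yet \textsc{Sat} reduces to it. Both cases imply $\p=\np$. Hence all requirements are met.
\end{proof}

\section{The Majority Threshold Rule}

We turn to a rule of Fishburn and Peke\v{c}~\cite{fp}, which counts the voters whose net approval is nonnegative.

\begin{description}
\item[Majority Threshold.] A nonempty committee $S$ \emph{satisfies} voter $v$ if $|S\cap v|\geq|S|/2$. The nonempty committees that satisfy the most voters win.
\end{description}

Faliszewski et al.~\cite[Theorem~8]{fst} proved that deciding whether all voters can be satisfied is $\np$-hard. Alon et al.~\cite{alon} had obtained such a result for the variant with strict majorities. We determine the approximation threshold of the rule.

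The proof uses small-bias sets, which H{\aa}stad, Phillips, and Safra~\cite{hps} used in a similar way to create a gap for quadratic equations. For every fixed $\eta>0$ one can construct, deterministically and in time polynomial in $q$, a multiset $\Sigma\subseteq\{-1,1\}^q$ such that, for each nonempty set $J$ of coordinates, the average of $\prod_{i\in J}\sigma_i$ over $\sigma\in\Sigma$ has absolute value at most $\eta$~\cite{nn}.

\begin{theorem}\label{thm:maj}
Under the Majority Threshold rule, some committee of size one or two satisfies at least $3/4$ as many voters as a winning committee. For every fixed $\varepsilon\in(0,1/4)$, it is $\np$-hard to distinguish elections where some nonempty committee satisfies all voters from those where every nonempty committee satisfies at most a $3/4+\varepsilon$ fraction of them.
\end{theorem}

\begin{proof}
Draw $c$ and $c'$ independently and uniformly from a winning committee. A voter satisfied by this committee approves at least one of them with probability at least $3/4$, and is then satisfied by $\{c,c'\}$. This proves the first claim.

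For the second, fix a rational $\eta$ with $0<\eta\leq\varepsilon/2$. Take an instance of \textsc{Exact Cover} with nonempty sets $S_1,\ldots,S_r$, and let $B=\{0,\ldots,r\}$. For each element $u$ let $\ell_u\in\{-1,0,1\}^B$ be the vector with $\ell_u\cdot x=\sum_{j:\,u\in S_j}x_j-x_0$. The equations $\ell_u\cdot x=0$ have a nonzero solution $x\in\{0,1\}^B$ if and only if there is an exact cover.

\smallskip\noindent\emph{Tests.}
A \emph{test} is a pair $(w,w')$ of vectors in $\{-1,1\}^B$. Its value on $(x,x')$ is $w\cdot x+w'\cdot x'$. We use the following tests:
\begin{enumerate}
\item the \emph{size test} $(\mathbf 1,-\mathbf 1)$;
\item for each $j\in B$, the test $(w,-w)$, where $w$ has entry $-1$ at position $j$ only;
\item for each element $u$, a test with $w+w'=2\ell_u$.
\end{enumerate}
All these tests vanish on $(x,x')$ if and only if $x=x'$ and $x$ solves the equations. Choose a prime $\tau\geq2/\eta^2$, of polynomial magnitude, that is at least $1/\eta$ times the number of tests. Form a list indexed by $\mathbb F_\tau$ that contains all the tests and is filled up with copies of the size test. At least a $1-\eta$ fraction of its entries are size tests.

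\smallskip\noindent\emph{The election.}
Let $I=\mathbb F_\tau^2$ and $q=|I|=\tau^2$, and let $\Sigma\subseteq\{-1,1\}^I$ be a small-bias multiset as above. For each $i\in I$ we create a left copy and a right copy of $B$, and the candidates are the elements of these $2q$ copies. A committee is thus described by vectors $x_i,x'_i\in\{0,1\}^B$ for $i\in I$.

There is one voter for each tuple $(y,a,b,\sigma,\omega)\in I\times I\times\mathbb F_\tau\times\Sigma\times\{-1,1\}$. For $i\in I$, let $(w_i,w'_i)$ be the test at position $a\cdot i+b$ of the list. The voter approves element $j$ of left copy $i$ exactly if $\omega\sigma_iw_i(j)=1$, and element $j$ of right copy $i+y$ exactly if $\omega\sigma_iw'_i(j)=1$. Consequently, the voter is satisfied if and only if
\begin{equation}\label{eq:sat}
\omega\sum_{i\in I}\sigma_ic_i\geq0,\qquad\text{where } c_i=w_i\cdot x_i+w'_i\cdot x'_{i+y}.
\end{equation}
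The election has polynomial size. If there is an exact cover, we put the same nonzero solution in every copy. Then all $c_i$ vanish and all voters are satisfied.

\smallskip\noindent\emph{Soundness.}
Suppose that there is no exact cover. Then on each pair $(x,x')\neq(0,0)$ some test is nonzero. Fix a nonempty committee, and let $N\geq1$ be the number of its $2q$ vectors that are nonzero. Pick a voter uniformly at random. The integer vector $c=(c_i)_{i\in I}$ depends only on $y,a,b$. We claim that $\Pr[c=0]\leq2\eta$.

If $N\leq\eta q$, fix a copy with a nonzero vector. The copy paired with it is uniformly distributed on the other side, so its vector is nonzero with probability at most $\eta$. The pair receives a test other than the size test with probability at most $\eta$. If neither event occurs, then $c\neq0$.

If $N>\eta q$, condition on $y$. At least $\eta q/2$ pairs $(x_i,x'_{i+y})$ are nonzero, and for each of them $\Pr[c_i\neq0]\geq1/\tau$. So the number of nonzero coordinates of $c$ has mean $\mu\geq\eta\tau/2\geq1/\eta$. The positions $a\cdot i+b$ are pairwise independent, so the variance of this number is at most $\mu$. Chebyshev's inequality gives $\Pr[c=0]\leq1/\mu\leq\eta$, which proves the claim.

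Now fix $y,a,b$ with $c\neq0$, and divide $c$ by the greatest common divisor of its entries. The set $J$ of coordinates with odd entries is then nonempty. The equation $\sum_i\sigma_ic_i=0$ says that $\sum_{i:\,\sigma_i=-1}c_i=\frac12\sum_ic_i$. It therefore determines the parity of $|\{i\in J:\sigma_i=-1\}|$, and hence the value of $\prod_{i\in J}\sigma_i$. So it holds with probability at most $(1+\eta)/2$.

Altogether, the sum in~\eqref{eq:sat} vanishes with probability at most $\frac12+\frac52\eta$. When it does not vanish, exactly one value of $\omega$ gives a satisfied voter. The fraction of satisfied voters is thus at most $\frac12+\frac12(\frac12+\frac52\eta)\leq\frac34+\varepsilon$.
\end{proof}

\section{Conclusion and Further Research}

We have settled the complexity of finding a winning committee under generalized net-approval rules with regular functions, and the approximability of the Majority Threshold rule. Several questions remain. Our classification does not cover functions such as $\lfloor x/2\rfloor$ or $\lfloor\sqrt x\rfloor$, and Proposition~\ref{prop:ladner} leaves room for a larger class that includes them. Finding a \emph{smallest} winning committee needs its own classification, since it is $\np$-hard already for $f(x)=\min(x,1)$ and $g=0$~\cite{fst}. Finally, the exponents of our algorithms in cases (a), (b), and (e) depend on the rule, and we do not know if this can be avoided.

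\end{document}
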